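# Sharp Bounds on the Update Rate of Set-Membership NLMS Algorithms with I.I.D. Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—The step sizes of the set-membership normalized least mean squares (SM-NLMS) algorithm are known to tend to zero. This letter asks how often the algorithm can nevertheless update, for independent, identically distributed (i.i.d.) data with bounded inputs and a nonempty feasibility set. For two real taps, the largest possible long-run fraction of updates is exactly ln 2. For N real taps it is less than one, but at least 1 − 1/N even on noise-free data. If the step is lengthened by a factor 1 < λ < 2, the fraction is at most 1/λ from almost every initial estimate, for every filter length and for real or complex data. Long filters approach this bound, and no choice of gain can guarantee a fraction below 1/2. A positive fraction lasts forever only if the filter error has an atom at the bound, but it can last for any finite horizon with continuous noise.**

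## I. INTRODUCTION

Set-membership filtering (SMF) was introduced by Gollamudi *et al.* [1] together with the SM-NLMS algorithm, which changes its estimate only when the prediction error exceeds a specified bound. Two properties were proved there. First, the parameter error never increases. Second, the step sizes tend to zero, a property called cessation of updates. The computational saving, however, depends on the *number* of updates, since a small update costs as much as a large one. This number is usually measured by simulation or estimated from a Gaussian model of the prediction error (see, e.g., [2], [3]).

Geometrically, SM-NLMS is a case of the relaxation method of Agmon [4] and Motzkin and Schoenberg [5]. It is classical that exact projections need not terminate. For a finite system whose solution set has an interior, reflections do terminate [5], and so do sufficiently long steps, with a threshold that depends on the system [6]. For randomly drawn constraints, convergence [7] and linear rates [8] are known. These results give no distribution-free bound on the *fraction* of the data that cause an update, and no such bound appears to have been published.

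This letter gives such bounds for i.i.d. data with bounded inputs, with examples that show their sharpness. Cessation in the sense of [1] is compatible with updating on almost all of the data. The worst case of SM-NLMS is ln 2 for two real taps and tends to one as the filter grows. Lengthening the step by a factor $1<\lambda<2$ retains both properties proved in [1] and lowers the worst case over all filter lengths to exactly $1/\lambda$, apart from a null set of initial estimates. The upper bound comes from comparing the recursion with its time reversal, an idea borrowed from the fluctuation relations of statistical mechanics [9].

Section II states the model. Section III treats the lengthened step and gives the main examples. Upper bounds for SM-NLMS itself are proved in Section IV.

## II. SET-MEMBERSHIP FILTERING WITH RANDOM DATA

Let $(x_i,d_i)$, $i\ge1$, be i.i.d. copies of an input and desired output $(x,d)$, with $0<\|x\|\le R$. The data and the $N$ parameters are either all real or all complex. For an error bound $\gamma>0$, the *constraint set* is
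$$H=\{\theta:\ |d-\theta^Tx|\le\gamma\}.$$
For real data it is a slab, whose two bounding hyperplanes are called its *faces*. The model space is the support of $(x,d)$. The *feasibility set* $\Theta$, the intersection of its constraint sets, is assumed nonempty. These assumptions hold throughout.

With prediction error $\delta_i=d_i-\theta_{i-1}^Tx_i$ and $1\le\lambda<2$, consider
$$\theta_i=\theta_{i-1}+\lambda\alpha_i\frac{\delta_i x_i^*}{\|x_i\|^2},\qquad 
\alpha_i=\begin{cases}1-\gamma/|\delta_i|,&|\delta_i|>\gamma\\ 0,&\text{otherwise.}\end{cases}\tag{1}$$
For $\lambda=1$ this is SM-NLMS, which projects $\theta_{i-1}$ on $H_i$. For $\lambda>1$ it is called *overrelaxed*. Let $U_n$ count the instants $i\le n$ with $|\delta_i|>\gamma$. Define the *update rate* $u$ and the probability $G$ of an idle step by
$$u=\limsup_{n\to\infty}U_n/n,\qquad G(\theta)=\Pr(\theta\in H).$$
The following facts are standard (cf. [1], [7]).

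*Lemma 1:* Almost surely (a.s.), for all $\theta\in\Theta$,
$$\|\theta_i-\theta\|^2\le\|\theta_{i-1}-\theta\|^2-\lambda(2-\lambda)\operatorname{dist}(\theta_{i-1},H_i)^2.\tag{2}$$
Moreover, a.s. $\theta_i$ converges to some $\theta_\infty\in\Theta$, and
$$U_n=n-\sum_{i=0}^{n-1}G(\theta_i)+o(n).\tag{3}$$

*Proof:* Inequality (2) follows by expanding the square and using the obtuse-angle property of projections. The function $\psi(\theta)=E\operatorname{dist}(\theta,H)^2$ is continuous and vanishes exactly on $\Theta$. By (2), $\sum_iE\psi(\theta_i)<\infty$. The bounded sequence $\theta_i$ therefore has a limit point in $\Theta$, and by (2) it converges to that point. Equation (3) is the strong law for bounded martingale differences. ∎

If $\Pr(|d-\theta^Tx|=\gamma)=0$ for every $\theta\in\Theta$, then $G(\theta_i)\to1$ and $u=0$. A positive rate thus requires an atom at the bound, as occurs with finite alphabets. It will be seen that this distinction gives no uniform protection over a finite horizon.

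## III. OVERRELAXED SM-NLMS ALGORITHM

*Theorem 1:* Let $1<\lambda<2$.

a) For real or complex data and Lebesgue-almost every $\theta_0$, $u\le1/\lambda$ a.s.

b) Let the data be real. Let $B$ be a ball of radius $\sigma$ centered in $\Theta$, and let $\theta_0$ be uniform on a ball of radius $\rho$ inside $B$, independently of the data. Then, for all $n$,
$$EU_n\le\frac n\lambda+N\ln\frac\sigma\rho+K\ln\frac{2en}{\lambda-1}+3,\qquad K=\frac{\sigma^2R^2}{\lambda(2-\lambda)\gamma^2}.\tag{4}$$

*Proof:* Fix $(x,d)$, and let $f$ be the map $\theta_{i-1}\mapsto\theta_i$. It changes only the component of $\theta$ along $x^*$. When $|\delta|>\gamma$, it replaces the error $\delta=d-\theta^Tx$ by
$$\delta'=\frac{\delta}{|\delta|}\bigl[\gamma-(\lambda-1)(|\delta|-\gamma)\bigr].$$
Its absolute Jacobian there is $\lambda-1$ for real data and $(\lambda-1)|\delta'|/|\delta|$ for complex data. This is nonzero almost everywhere, so $f$ preserves absolute continuity of distributions.

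Fix $0<\eta\le1$. Call an update *large* if $|\delta|>(1+\eta)\gamma$, and *small* otherwise. By (2) and $\|x\|\le R$, there are finitely many large updates. The region of small updates is mapped one-to-one into $H$, with Jacobian at least
$$J=\lambda-1\ \ \text{(real)},\qquad J=(\lambda-1)\frac{1-(\lambda-1)\eta}{1+\eta}\ \ \text{(complex)}.$$
On $H$ the map is the identity. With $q=J/(1+J)$, every measurable $\varphi\ge0$ therefore satisfies
$$\int_{|\delta|\le(1+\eta)\gamma}\varphi(f(\theta))\,d\theta\le\frac1q\int_H\varphi(\theta)\,d\theta.\tag{5}$$

Fix $\epsilon>0$. Give a large update the weight $w=0$, and any other step the weight $w=q/(G(f(\theta))+\epsilon)$. Apply (5) to $q\varphi/(G+\epsilon)$ and average over $(x,d)$ to obtain
$$\int E\bigl[w\,\varphi(f(\theta))\bigr]d\theta\le\int\frac{G}{G+\epsilon}\,\varphi\,d\theta\le\int\varphi\,d\theta.\tag{6}$$

Let $W_n$ be the product of the first $n$ weights, and let $\theta_0$ be uniform on a ball $B$ centered in $\Theta$. The estimates stay in $B$, so iterating (6) from the indicator of $B$ gives $EW_n\le1$. By the Borel–Cantelli lemma, a.s. $W_n\le n^2$ for all large $n$. If no large update occurs, then $\ln w\ge1-1/w$ gives
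$$\ln W_n\ge n-\frac1q\sum_{i=1}^n\bigl(G(\theta_i)+\epsilon\bigr),\tag{7}$$
and (3) yields $u\le1-q+\epsilon$.

Thus, from almost every point of $B$, a.s. either a large update occurs or $u\le1-q+\epsilon$. Each $\theta_m$ has an absolutely continuous distribution, so the same alternative holds for the recursion restarted at any time $m$. Since large updates eventually stop, $u\le1-q+\epsilon$ a.s. Letting $\epsilon,\eta\to0$ and enlarging $B$ proves a).

For b), take $\eta=1$ and $\epsilon=1/n$, so that $q=1-1/\lambda$. Give large updates the weight $(\lambda-1)/(2n)$. Outside $H$, the map $f$ has two affine branches with Jacobian $\lambda-1$, so the right side of (6) is multiplied by at most $1+1/n$. Hence $EW_n\le e(\sigma/\rho)^N$, and Jensen's inequality gives
$$E\ln W_n\le1+N\ln(\sigma/\rho).$$
By (2), there are at most $K$ large updates. Thus (7) holds with $K\ln(2en/(\lambda-1))$ subtracted from its right side. Take expectations and use $EU_n\le n+1-E\sum_{i=1}^nG(\theta_i)$ to obtain (4). ∎

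The bound $1/\lambda$ needs no persistence of excitation and no interior point of $\Theta$. In system identification with $\theta_0=0$, "almost every $\theta_0$" translates into "almost every plant." The i.i.d. assumption cannot simply be dropped: with $N=1$, $x_i=1$, $d_i=(-1)^i\gamma$ and $0<\theta_0<2\gamma$, every step is an update.

The next theorem gives the matching examples. A source is called *noise-free* if $d=\theta_o^Tx$ for some $\theta_o$. Its feasibility set then contains a ball of radius $\gamma/R$.

*Theorem 2:* In a) and b), there are a real noise-free source with $N$ equiprobable, linearly independent unit inputs, and a nonempty open set of initial estimates, with the stated property.

a) For $\lambda=1$ and $N\ge2$, $U_n/n\to1-1/N$ a.s.

b) For $1<\lambda<2$ and all sufficiently large $N$,
$$\liminf_{n\to\infty}EU_n/n\ge1/\lambda-C_\lambda N^{-1/3},$$
where $C_\lambda$ depends only on $\lambda$.

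c) There is a real source with $N=2$ on which every recursion $\theta_i=\theta_{i-1}+g_ix_i$, with $\theta_0\ne0$ and arbitrary causal gains $g_i$, has $\liminf U_n/n\ge1/2$ a.s.

*Proof:* Let $0<\kappa<1$ and $c=(1-\kappa)/(N-1)$. Choose unit vectors $a_1,\dots,a_N$ with pairwise inner products $-c$. They exist and are independent, since their Gram matrix has eigenvalues $1+c$ and $\kappa$. Let $x$ be uniform on these vectors and let $d=-\gamma$. The source is noise-free, and its constraints are $-2\gamma\le a_j^T\theta\le0$.

Take $\|\theta_0\|<2\gamma$. By (2) with $\theta=0$, the lower bounds are never violated. Put $r_j=a_j^T\theta$ and $b=\lambda(1+c)$. The input $a_j$ acts by
$$r\mapsto r-b\,r_j^+e_j+\lambda c\,r_j^+\mathbf 1,\tag{8}$$
where $r_j^+=\max(r_j,0)$, $e_j$ is a coordinate vector, and $\mathbf 1$ is the vector of ones.

*Part a).* Start with all $r_j>0$. After each step, the coordinate just selected is zero and all others are positive. An update therefore occurs unless an input is repeated, which has probability $1/N$.

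*Part b), an invariant region.* The first step is to keep the estimate away from $\Theta$, by an argument related to the boundedness of products of affine projections [10]. Take $N$ so large that $b_0=\lambda N/(N-1)<2$, and note that $1<b<b_0$. Let $\Pi$ be the orthogonal projection that subtracts the mean of the coordinates.

Since (8) is positively homogeneous, a vector $r$ with positive sum may be normalized to have sum one. Define
$$M=-\min_k(\Pi r)_k,\qquad V=\|\Pi r\|^2+3M.$$
An update with $s=r_j>0$ changes the sum to $1-\lambda\kappa s$ and subtracts $bs\,\Pi e_j$ from $\Pi r$. Before renormalization, the new values satisfy
$$\|\Pi r'\|^2\le\|\Pi r\|^2-b(2-b)s^2+\frac{2bs}N,\qquad M'\le\max\Bigl(M-\frac{bs}N,\ s+\frac1N\Bigr).$$
If the first entry attains the maximum, then $V'\le V-s/N$. Otherwise $V'-V\le-(2-b_0)s^2+5s+3$, which is at most $-s/N$ once $s$ exceeds some $s_0$. In the remaining case, $M'\le s_0+1$ and $\|\Pi r'\|\le NM'$. Therefore
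$$V'\le\max(V-s/N,\ V_0)$$
for a constant $V_0>0$ that depends only on $N$ and $\lambda$.

On the region $V\le2V_0$ we have $s\le1+\sqrt{2V_0}$. For small $\kappa$, the new sum is positive, and renormalization multiplies $V'$ by at most $(1-\lambda\kappa s)^{-2}\le1+8\kappa s\le2$. If also $16\kappa V_0\le1/N$, the region is invariant. Take any $\theta_0$ with $\|\theta_0\|<2\gamma$, positive sum, and $V<2V_0$.

*Part b), the rate.* Let the samples arrive at the rings of $N$ independent unit-rate Poisson clocks, with clock $j$ delivering $a_j$. For comparison, let $X_j(t)$ increase at unit speed and jump to $X_j-bX_j^+$ when clock $j$ rings. From zero, $X_j$ rises to an exponential height, jumps to $-(b-1)$ times that height, and returns to zero. Its stationary density is thus
$$e^{-z}/b\quad(z>0),\qquad e^{z/(b-1)}/b\quad(z<0),$$
with mean $2-b$ and variance at most 2. Start the $X_j$ independently from this density.

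Let $y$ be $r$ rescaled to have mean $2-b$. Put
$$D=\|\Pi(y-X)\|^2,\qquad\Delta_j=y_j^+-X_j^+,\qquad \xi=2-b-\frac1N\sum_kX_k.$$
The $X_j$ are independent, so $E\xi^2\le2/N$. Between rings, $D$ is constant. A ring of clock $j$ subtracts $b\Delta_j\Pi e_j$ from $\Pi(y-X)$ before rescaling. Since $\Delta_j(y_j-X_j)\ge\Delta_j^2$, this changes $D$ by at most
$$-b(2-b)\Delta_j^2+2b|\Delta_j\xi|\le-\frac{b(2-b)}2\Delta_j^2+\frac{2b\,\xi^2}{2-b}.$$
Because $y$ stays bounded, rescaling adds $O(\kappa)(1+\|X\|)$, with a constant that depends only on $N$ and $\lambda$. Taking expectations and using $D\ge0$ gives
$$\limsup_{T\to\infty}\frac1{NT}\int_0^T\sum_jE\Delta_j^2\,dt\le\frac8{N(2-b)^2}+O(\kappa).$$
Choose $\kappa$ so that the last term is at most $1/N$.

For $z>0$, we have $\Pr(y_j>0)\ge e^{-z}/b-E\Delta_j^2/z^2$. The expected number of updates by time $T$ is $\int_0^T\sum_j\Pr(y_j>0)\,dt$. The number of samples by that time differs from $NT$ by $O(\sqrt{NT})$ in mean. Taking $z=N^{-1/3}$ proves b).

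*Part c).* Let $x$ be uniform on the unit circle and $d=\gamma$, so that $\Theta=\{0\}$. A nonzero $\theta_{i-1}$ is a.s. not parallel to $x_i$, so $\theta_i\neq0$ whatever the gain. Every nonzero estimate has $|\delta_i|>\gamma$ with conditional probability at least $1/2$. The martingale strong law completes the proof. ∎

Over all filter lengths, the constant $1/\lambda$ is therefore exact. Letting $\lambda$ approach 2 comes arbitrarily close to the best guarantee available to any NLMS recursion that updates whenever the specification is violated.

The examples in a) and b) also survive continuous noise over any fixed horizon. Add to $d_i$ a noise uniform on $[-\epsilon,\epsilon]$ with $\epsilon<\gamma$, which keeps $\theta_o$ feasible. The estimates are continuous in the data, and updates are defined by strict inequalities. By Fatou's lemma, the lower limit of $EU_n$ as $\epsilon\to0$ is at least its noise-free value. The slope in (4) thus cannot be improved by assuming that the noise has a density.

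## IV. SET-MEMBERSHIP NLMS ALGORITHM

Let $\lambda=1$ and let the data be real. An exact projection has zero Jacobian, so the argument of Theorem 1 does not apply. For two taps, the worst case can still be found exactly.

*Theorem 3:* For $N=2$ and every $\theta_0$, $u\le\ln2$ a.s. Equality holds for a noise-free source and an open set of initial estimates.

*Proof:* First consider a distribution $\nu$ on closed half-planes $A$ whose boundaries pass through the origin. Let $P_A$ denote projection on $A$, and put
$$F(\theta)=\nu\{A:\theta\notin A\},\qquad h(\theta)=\ln\max(2F(\theta),1).$$
The key inequality is
$$F(\theta)+\int\bigl[h(P_A\theta)-h(\theta)\bigr]d\nu(A)\le\ln2.\tag{9}$$

This is trivial for $\theta=0$. Otherwise, measure angles from $\theta$. A half-plane violated by $\theta$ excludes the angles in $(a-\pi,a)$ for some $a\in(0,\pi)$. The point $P_A\theta$ has angle $a$ if $a<\pi/2$, has angle $a-\pi$ if $a>\pi/2$, and is the origin if $a=\pi/2$.

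Fix $y\in[1/2,1)$. Among the violated half-planes with $F(P_A\theta)>y$, let $E_+$ consist of those with $a<\pi/2$, and $E_-$ of those with $a>\pi/2$. For $A\in E_+$, the point $p=P_A\theta$ lies in every member of $E_+$ with a smaller or equal $a$, and $1-F(p)<1-y$. Letting $a$ increase to its supremum gives $\nu(E_+)\le1-y$. The symmetric argument, with a projection $p'$ on a member of $E_-$, gives $\nu(E_-)\le1-y$.

If both sets are nonempty, $\theta$ is a positive combination of $p$ and $p'$. Every half-plane containing $\theta$ then contains $p$ or $p'$. Adding the masses of the half-planes that contain these two points, and passing to the same limits, gives
$$1-F(\theta)+\nu(E_+)+\nu(E_-)\le2(1-y).$$
In all cases, $\nu(E_+\cup E_-)\le1-y+(F(\theta)-y)^+$. Divide by $y$ and integrate over $[1/2,1)$ to get
$$\int_{\theta\notin A}h(P_A\theta)\,d\nu\le\ln2-\tfrac12+F(\theta)h(\theta)-\bigl(F(\theta)-\tfrac12\bigr)^+,$$
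which implies (9).

For a general source, the faces define a finite measure on lines. Only countably many lines are atoms of this measure. Also, only countably many points lie on a positive mass of its nonatomic part, since two points share only one line. Let $Z$ consist of these points and the intersections of distinct atomic lines.

Consider the following countable list of families of lines: all lines through a point of $Z$, a single atomic line, or the empty family. For every point of the plane, the faces through it agree with one of these families up to a null set.

Fix a family from the list and place the origin at a common point of its lines. Define an *ideal step* as follows. If $H_i$ has a face in the family, project on the half-plane that is bounded by this face and contains $H_i$. Otherwise, do not move. Let $\nu$ be the distribution of that half-plane, conditional on its existence, and take $h=0$ if the family has mass zero. By (9),
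$$E\bigl[U_i-U_{i-1}+h(\theta_i)-h(\theta_{i-1})\mid\text{past}\bigr]\le\ln2+2\epsilon_i,$$
where $\epsilon_i$ is the conditional probability that the actual and ideal steps differ. Since $h$ is bounded, a.s.
$$u\le\ln2+2\limsup_n\frac1n\sum_{i\le n}\epsilon_i.$$

This holds simultaneously for all families in the list. Choose the one that matches $\theta_\infty$. For almost every slab, $\theta_\infty$ is strictly on the inner side of each face outside this family. Since $\theta_i\to\theta_\infty$, dominated convergence gives $\epsilon_i\to0$. Hence $u\le\ln2$.

For equality, let $d=-\gamma$ and $x=(1,t)^T$, with $t$ uniform on $[-3,-2]\cup[2,3]$. This source is noise-free with $\theta_o=(-\gamma,0)^T$. Let $0<\|\theta_0\|<\gamma/2$, with polar angle $\phi\in(-\pi/4,\pi/4)$. By (2), only the faces through the origin are ever violated.

A sample with $t<0$ replaces $\phi$ by $\max(\phi,\arctan(1/|t|))$. A sample with $t>0$ replaces it by $\min(\phi,-\arctan(1/t))$. Split the samples into runs of equal sign. After the first run, the $k$th sample of a run causes an update exactly when its $|t|$ is the smallest so far in that run, which has probability $1/k$. A fraction $2^{-k}$ of all samples are $k$th in their run. Applying the strong law to the runs gives
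$$\lim_n\frac{U_n}n=\sum_{k\ge1}\frac{2^{-k}}k=\ln2.\qquad∎$$

For longer filters, the example of Theorem 2a) uses nearly orthogonal inputs. The next theorem shows that some near-orthogonality is necessary for a rate close to one. Write $\cos(x,x')=x^Tx'/(\|x\|\|x'\|)$.

*Theorem 4:*

a) Let $x'$ be an independent copy of $x$. Suppose that, for some $0<c\le1$,
$$E\bigl[\,|\cos(x,x')|^{-1/2}\mid x\bigr]\le c^{-1/2}\quad\text{a.s.}\tag{10}$$
Then $u\le1-c/8$ a.s. for almost every $\theta_0$. For each $c<1$, there is a source satisfying (10) with $u\ge1-c$ a.s. on an open set of initial estimates.

b) Without (10), and for every $\theta_0$, $u\le1-10^{-9N}/3$ a.s.

*Proof of a):* The example is that of Theorem 2a), with inner products $-c$ and $N=\lceil1/c\rceil$.

For the bound, surface area replaces volume in the proof of Theorem 1. Index the faces by $\ell=(x,d,\pm)$. Let $\mu$ be the distribution of $(x,d)$ times counting measure on the sign. Take $\theta_0$ uniform on a ball $B$ centered in $\Theta$.

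After an update, the state is a pair $(\ell,p)$, where $p\in B$ lies on the face $\ell$. Let $m$ be the finite measure on these pairs given by $\mu(d\ell)$ times area on $\ell$. The first such state is absolutely continuous with respect to $m$. So are all later ones, because projection from a face $\ell'$ to a face $\ell$ multiplies area by $|\cos(\ell,\ell')|$. This is the cosine between their inputs, which by (10) is nonzero almost everywhere.

From the state $(\ell',p')$, put $g=G(p')$. The waiting time $\tau\ge1$ and the face of the next update have joint distribution $g^{\tau-1}\mu(d\ell)$ on the faces violated by $p'$. Fix $\beta>0$. If this update exists and has length less than $2\gamma/R$, give it the weight
$$w=\frac\beta2\,|\cos(\ell,\ell')|\,e^{-(\beta+1)g\tau}.$$
Otherwise let $w=0$. Note that
$$\sum_{\tau\ge1}g^{\tau-1}e^{-(\beta+1)g\tau}=\frac1{e^{(\beta+1)g}-g}\le e^{-\beta g}.$$
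Changing variables from $p'$ to its projection $p$ gives, for $\varphi\ge0$,
$$\int E[w\varphi(\ell,p)]\,dm(\ell',p')\le\int\varphi(\ell,p)\left[\int\frac\beta2e^{-\beta G(p')}\mu(d\ell')\right]dm(\ell,p).\tag{11}$$
Here the inner integral is over the faces $\ell'$ that cross the open segment $I$ of length $2\gamma/R$ leaving $p$ along the outward normal of $\ell$, and $p'$ is the crossing point.

Every slab has width at least $2\gamma/R$. If one of its faces crosses $[p_1,p_2]\subset I$, its other face does not, and the slab contains $p_1$ or $p_2$. Such faces therefore have mass at most $G(p_1)+G(p_2)$. Let $p_1,p_2$ approach the ends of $\{p'\in I:G(p')\le g\}$ from within that set. It follows that the crossings with $G(p')\le g$ have mass at most $2g$. The bracket in (11) is thus at most $\int_0^\infty\beta^2ge^{-\beta g}dg=1$.

As in Theorem 1, starting from any update, a.s. the product of the next $k$ weights is at most $k^2$ for all large $k$. There is nothing to prove if the updates stop. Otherwise, by (2), they are eventually shorter than $2\gamma/R$. Starting after that time gives
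$$\sum\ln|\cos(\ell,\ell')|+U_n\ln\frac\beta2-(\beta+1)\sum_{i<n}G(\theta_i)\le o(n),\tag{12}$$
where the first sum is over pairs of successive updates up to time $n$.

After the first update, let $\tilde x_i$ be the input at the last update before time $i$. By (10), $\prod_i(c/|\cos(x_i,\tilde x_i)|)^{1/2}$ is a nonnegative supermartingale, and so is a.s. bounded. Therefore
$$\sum_{i\le n}\ln|\cos(x_i,\tilde x_i)|\ge n\ln c-O(1).$$
All terms are nonpositive, so the first sum in (12) obeys the same lower bound. By (3),
$$\ln c+u\ln(\beta/2)\le(\beta+1)(1-u).$$
The choice $\beta=2e/c$ gives
$$1\le(1-u)\Bigl(\frac{2e}c+2+\ln\frac1c\Bigr)\le\frac{8(1-u)}c.\qquad∎$$

*Proof of b):* Fix a point and a list of $1000^N$ half-spaces. We claim that some three distinct entries, applied in some order from that point, fail to cause three updates.

Suppose not. Denote each entry by its outward unit normal, and let $r_a>0$ be the distance from the point to entry $a$. For distinct $a,b,e$, the second and third updates require
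$$s_{ab}:=r_b-r_a\,a^Tb>0,\qquad s_{ae}>s_{ab}\,b^Te.\tag{13}$$
The unit sphere can be divided into at most $5^N$ cells within which inner products are at least $1/2$. Consider a cell with at least three entries. By (13), distances may be rescaled so that $1\le r_a\le2$ in this cell. Then $s_{ab}\le2$ and
$$\|a-b\|^2\le s_{ab}+s_{ba}=\tfrac12(r_a+r_b)\|a-b\|^2\le2\|a-b\|^2.$$
In particular, the normals are distinct.

Let $s_a=\min_{b\ne a}s_{ab}$ within the cell, so that $s_{ab}\le2s_a$ by (13). Choose $e$ with the least $s_e$. For distinct $a,b\ne e$,
$$\|a-e\|^2\le4s_a\le8\|a-b\|^2.\tag{14}$$
Using (13) in both orders shows that $|r_b-r_e|$ and $|s_{ab}-s_{ae}|$ are each at most $\|b-e\|^2$. Hence $|a^T(b-e)|\le2\|b-e\|^2$, and
$$(a-e)^T(b-e)\le\tfrac52\|b-e\|^2.\tag{15}$$

Now group the entries $a\neq e$ of the cell according to the cell containing the direction of $a-e$. Let $\rho$ be the least value of $\|a-e\|$ in a group. By (15), the group lies within $5\rho$ of $e$. By (14), its points are at least $\rho/3$ apart. A volume comparison bounds its size by $31^N$. The whole list therefore has at most $5^N(1+155^N)<1000^N$ entries, a contradiction.

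By exchangeability, three i.i.d. half-spaces thus include an idle step with probability at least $1000^{-3N}$, from any starting point. In each block of three samples, replace each slab by the half-space that contains it and is bounded by the face nearer to the estimate at the start of the block. The other face is at distance at least $\gamma/R$. Since the steps tend to zero, this replacement changes only finitely many blocks. The martingale strong law gives the result. ∎

Condition (10) holds if all pairs of inputs have $|\cos(x,x')|\ge c$. For spherically symmetric inputs it holds with $c$ of order $N^{-1/2}$. Part b) shows only that the worst case is below one for each $N$. Its gap with Theorem 2a) is wide, and the exact dependence on $N\ge3$ is not determined here.

## V. CONCLUSION

This letter examined how far cessation of updates can be strengthened from their size to their number, for i.i.d. data with bounded inputs and a nonempty feasibility set. The worst-case update rate of SM-NLMS is ln 2 for two real taps and tends to one for long filters. Overrelaxation by $1<\lambda<2$ keeps the nonincreasing parameter error and guarantees a rate of at most $1/\lambda$ from almost every initial estimate. This constant is exact over all filter lengths, and its limit 1/2 cannot be improved by any choice of gain. The worst case for a given length above two, and the extension to dependent inputs such as tapped delay lines, remain open.
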